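# Near-Optimal Sequential Sampling for Bayesian Top-$m$ Selection Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

An analyst pays for samples from $k$ alternatives and then selects $m$ of them. A sequential procedure is judged by its penalty, the expected sampling cost plus the expected opportunity cost. This paper shows that the optimal penalty is hard to approximate when $m$ is part of the input, even with normal samples, equal sampling costs, and independent finitely supported priors. When every sampling variance is known to equal one, approximation within some constant factor above one is PSPACE-hard. Unless PSPACE = MA, procedures within that factor cannot always be implemented by polynomial-size circuits, however much offline computation goes into their design. When variances are unknown, approximation within any factor below $4-2\sqrt2\approx1.17$ is NP-hard, and the threshold rises to $4/3$ under the Unique Games Conjecture. The hard instances have exponentially small sampling costs and some exponentially small prior probabilities. The results do not cover fixed $m$ or conjugate priors.

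*Key words*: simulation; ranking and selection; sequential sampling; dynamic programming; Bayesian; computational complexity

---

This paper asks how close a practical sampling procedure can come to the Bayes-optimal one when the best of several alternatives are to be selected. The question arises when simulation runs or field tests are used to shortlist designs, crop varieties, or drug candidates.

Chick and Frazier (2012) formulate the selection of one alternative as a dynamic program that trades sampling costs against the value of the final choice. They solve a diffusion version for a single unknown alternative. For several alternatives, they point to the curse of dimensionality and turn to heuristics that combine an offline calculation with a simple online rule. Chick et al. (2026) review and extend this economic approach. Allocation rules have also been developed for selecting the best $m$ alternatives (Chen et al. 2008, Goldberger and Rudi 2026).

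A large state space does not by itself show that heuristics are necessary. Discounted bandits have exponentially many states, yet independence gives them an optimal index rule. One could hope that independence also lets selection procedures approach optimality as lookahead calculations or trained value functions improve. We show that for top-$m$ selection it does not, under standard complexity assumptions.

Our criterion is the one that Chick and Frazier (2012) use to compare procedures, the expected sampling cost plus opportunity cost. Ratios of total reward are much less discriminating, and they change when a constant is added to all means. In Table 2 of that paper, two procedures for $k=10$ have penalties of 600 and 7,140, while their rewards differ by less than 5%.

Section 1 states the problem and the two main theorems. Section 2 shows how independent priors on the real line can encode an arbitrary pattern of pairwise conflicts. Section 3 introduces an adaptive covering game whose value is PSPACE-hard to approximate. Section 4 embeds that game in a selection problem with known variances, and §5 obtains explicit factors for unknown variances. Section 6 converts these statements about optimal values into statements about procedures.

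Earlier hardness results for selection among independent alternatives concern exact optimization. Madani et al. (2004) prove NP-hardness for a budgeted problem with unequal costs, and Fu et al. (2023) prove it for Pandora's problem with optional inspection. The expected reward in the latter problem has an approximation scheme (Fu et al. 2023, Beyhaghi and Cai 2023), recently extended to multiple selections (*Multi-Selection Pandora's Problem* 2026). Chawla et al. (2024) and Guha (2026) give constant-factor guarantees on total reward or total cost for multistage models. PSPACE-hardness is known for restless bandits (Papadimitriou and Tsitsiklis 1999), whose states change while they are unobserved. We know of no earlier constant-factor hardness result for the penalty with independent alternatives.

The closest work in method is Condon et al. (1997), which proves that stochastic satisfiability and related problems are PSPACE-hard to approximate. We borrow from it the idea of an interactive proof in which old claims are challenged again in later rounds. Like Drucker (2011), we check an encoded interaction with a proof of proximity. The main difference is that the order of moves in those games is part of the rules. An analyst may sample in any order, so our construction must make it costly to see a challenge before committing to a message. The connection between costly comparisons and vertex covers, which we also use, is familiar from explorable uncertainty (Bampis et al. 2021).

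In short, the curse of dimensionality in top-$m$ selection survives independence, normal sampling, equal costs, a fixed relative error, and unlimited offline computation.

## 1. The Top-$m$ Sampling Selection Problem

Alternative $i\in\{1,\dots,k\}$ has mean $U_i$ and standard deviation $\sigma_i>0$. The pairs $(U_i,\sigma_i)$ are independent and have finitely supported priors. Given these parameters, all samples are independent, and those from $i$ are $\mathrm{Normal}(U_i,\sigma_i^2)$. Every sample costs $c>0$. An instance lists $m$, $c$, and the priors, with all numbers rational and written in binary.

A procedure $\pi$ samples one alternative at a time, using past observations and possibly randomization. After $T$ samples it selects a set $I$ of $m$ alternatives. Its opportunity cost and penalty, and the optimal penalty, are

$$
OC=\max_{|I'|=m}\sum_{i\in I'}U_i-\sum_{i\in I}U_i,\qquad \Psi^\pi=\mathrm E_\pi[cT+OC],\qquad \Psi^*=\inf_\pi\Psi^\pi .
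$$

Minimizing the penalty is equivalent to maximizing expected reward net of sampling costs.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ for which the following problem is PSPACE-hard. Given a top-$m$ instance in which every $\sigma_i$ is known to equal one, and a rational $\psi>0$, distinguish $\Psi^*\le\psi$ from $\Psi^*>(1+\varepsilon_0)\psi$.*

**Theorem 2.** *For top-$m$ instances with unknown variances and $m=k/2$, it is NP-hard to approximate $\Psi^*$ within any fixed factor below $4-2\sqrt2$. Under the Unique Games Conjecture, the same holds for any fixed factor below $4/3$.*

Both theorems also hold when $OC$ is replaced by the indicator of an incorrect selection. They remain true under the restriction $m\le k^a$, for any fixed $a>0$, in place of any other condition on $m$. This is because adding alternatives with known, very low means does not change $\Psi^*$.

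Proofs not given in the main text are in the appendix.

## 2. Encoding Pairwise Conflicts with Independent Priors

We construct instances in which one set of $m$ alternatives is almost certainly best. Sampling then serves to rule out rare reversals between specified pairs.

Divide the alternatives into a set $\mathcal L$ of $m$ *leaders* and a set of *outsiders*. Give each alternative a finitely supported *nominal law* for $(U_i,\sigma_i)$, with integer means. Under these laws we require $(U_i-1)/\sigma_i\ge1/k$ for leaders and $U_i\le0$ for outsiders.

Next, list *conflicts* $\ell=1,\dots,M$. Conflict $\ell$ names a leader $i_\ell$, an outsider $j_\ell$, a *stake* $s_\ell>0$, and a standard deviation $\sigma^{(\ell)}$. Put $\Delta=1/(3Mk^4)$. Let $B$ be the least integer that is at least $2^{10}$, $k$, $M$, $1/\Delta$, and every stake, standard deviation, and absolute nominal mean. Set

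$$
\theta=B^{-12},\qquad c=\Delta\,\theta^{M+1}.
$$

Each conflict $\ell$ contributes two *exceptional* prior atoms, both with standard deviation $\sigma^{(\ell)}$:

$$
\Pr\{U_{i_\ell}=2\ell\Delta\}=\theta^{M+1-\ell},\qquad
\Pr\{U_{j_\ell}=(2\ell+1)\Delta\}=s_\ell\,\theta^{\ell}. \tag{1}
$$

With its remaining probability, each alternative follows its nominal law. All exceptional means lie in $(0,k^{-4}]$, and the instance can be computed in polynomial time from the nominal laws and conflicts.

An outsider beats a leader only if both are exceptional and the outsider's atom has at least as large an index. Equal indices contribute $cs_\ell$ to the expected loss from selecting $\mathcal L$. Unequal indices carry an extra factor of $\theta$. Only the listed pairs therefore matter.

Let $P_0$ be the law under which all alternatives are nominal, and let $\mathrm E_0$ be its expectation. Let $P_\ell$ be the law under which $i_\ell$ and $j_\ell$ take their values in (1) and all others are nominal. A *test* is a sampling rule that takes at most $B$ samples and then either accepts or raises an alarm.

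**Proposition 1.** *(a) For every procedure $\pi$, with $\mathcal A=\{I=\mathcal L\}$,*

$$
\frac{\Psi^\pi}{c}\ge\Big(1-\frac1B\Big)\Big(\mathrm E_0[T]+B\,P_0(\mathcal A^c)+\sum_\ell s_\ell P_\ell(\mathcal A)\Big). \tag{2}
$$

*(b) For every test, with $\Lambda=k\lceil216k^2(M+2)\ln B\rceil$,*

$$
\frac{\Psi^*}{c}\le \mathrm E_0[T]+\Lambda P_0(\mathrm{alarm})+\sum_\ell s_\ell P_\ell(\mathrm{accept})+1. \tag{3}
$$

*Both bounds also hold when $OC$ is replaced by $\Delta\mathbf 1\{OC>0\}$.*

The later sections use the loss only through Proposition 1. Dividing the loss and $c$ by $\Delta$ thus gives the versions of the theorems for incorrect selection.

## 3. An Adaptive Covering Game

A *covering game* has disjoint finite sets $J$ of *probes* and $W$ of *checkers*, and a list $\mathcal E$ of *constraints*. Each constraint is a set of one, two, or three probes. Each probe $j$ has a set $A_j\subseteq W$ and is either *plain* or *random*. Random probes are independently *hot* with a common probability $q\in(0,1/4]$. Plain probes are never hot. The size of the game is $n=|J|+|W|+|\mathcal E|$.

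A strategy takes probes and checkers one at a time, and it learns whether a probe is hot upon taking it. If it stops with the set $S$, it pays

$$
Z=|S|+\#\{e\in\mathcal E:e\cap S=\emptyset\}+\sum_{j\in J}\varphi_j\,|A_j\setminus S|. \tag{4}
$$

We call the terms in the last sum *fines*. Their rates $\varphi_j$ are as follows.

| Probe | $j\notin S$ | $j\in S$ |
|---|---|---|
| plain | $1$ | $0$ |
| random | $q$ | $1$ if hot, $0$ otherwise |

**Proposition 2.** *There are a constant $\gamma\in(0,1)$ and a polynomial-time map from quantified Boolean formulas to covering games and rationals $K\in[0,n]$ with the following properties.*

*(a) If the formula is true, some deterministic strategy always meets every constraint and has $\mathrm E[Z]\le K$.*

*(b) If the formula is false, every strategy, randomized or not, has $\mathrm E[Z]\ge K+\gamma n$.*

In the proof, the strategy plays the prover of an interactive proof. It writes each bit of an encoded message by taking one of two random probes. The position of a hot probe is the verifier's challenge. The strategy can therefore search for the challenge only by writing the message. In whatever order it writes, there is a constant probability that the challenge appears after too many bits have been written for the message to be changed.

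## 4. Selection with Known Variances

Fix a covering game and a constant $\beta\le1/4$ that is the reciprocal of a positive integer. Put

$$
v=\beta^{-3},\qquad \mu=\sum_{e\in\mathcal E}(1-\beta^{|e|}).
$$

We apply §2 with every standard deviation equal to one. The leaders are the checkers together with $v$ *guards* for each constraint, and the outsiders are the probes. Thus $k=|J|+|W|+v|\mathcal E|$.

Every leader has nominal mean $k^3$. A probe has one of three nominal states:

- *far*, with mean $-k^3$ and probability $\beta$;
- *hot*, with mean $0$ and probability $q$ if the probe is random, or probability zero if it is plain;
- *cold*, with mean $-k$ and the remaining probability.

Each guard of $e$ has a *hard* conflict, of stake $2^{k^5}$, with each probe in $e$. Each checker in $A_j$ has a *soft* conflict with $j$, of stake $q$ if $j$ is random and stake $1$ if $j$ is plain. Here $M\le k^2$, and $B=2^{k^5}$ for large $k$.

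The soft conflicts produce the fines in (4). The hard conflicts force all $v$ guards of a constraint to be sampled unless all its probes have been seen to be far. Leaving a constraint untouched therefore forgoes an expected saving of at least one sample.

**Proposition 3.** *The following hold for all sufficiently large $k$.*

*(a) Simulating the first $k^2$ decisions of any procedure $\pi$ under $P_0$ gives a game strategy for which*

$$
\Psi^\pi/c\ge(1-1/B)\,(\mathrm E[Z]+v\mu-1).
$$

*(b) For every deterministic strategy that always meets every constraint,*

$$
\Psi^*/c\le \mathrm E[Z]+v\mu+4\beta n+2 .
$$

*Proof of Theorem 1.* Apply Proposition 3 to the games of Proposition 2, with a fixed $\beta\le\gamma/16$. By padding the formula, we may assume that $n$ is large. Put $\Theta=K+v\mu\le(1+v)n$, and define

$$
\psi=c\,(\Theta+\gamma n/3),\qquad \varepsilon_0=\frac{\gamma}{3(v+2)}.
$$

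Then $(1+\varepsilon_0)\psi\le c(\Theta+2\gamma n/3)$. A true formula gives $\Psi^*\le c(\Theta+\gamma n/4+2)\le\psi$. A false formula gives $\Psi^*\ge c(\Theta+\gamma n-2)>(1+\varepsilon_0)\psi$. Deciding quantified Boolean formulas is PSPACE-complete. Q.E.D.

## 5. Selection with Unknown Variances

Unknown variances allow a direct construction with a much larger gap. One observation can reveal the order of magnitude of a variance while saying almost nothing about a small standardized mean. We use this to build a pair of alternatives for which sampling both is useful and sampling just one is not.

Let $G$ be a graph with $n$ vertices and minimum vertex cover size $\tau$. Each vertex $u$ gives a leader $u$ and an outsider $u'$, so $k=2n$ and $m=n$. Put $Q=k^k$.

Under its nominal law, each alternative draws a *label* $\lambda$ uniformly from $\{1,\dots,k^5\}$ and has standard deviation $Q^{2\lambda}$. Its mean is $1+Q^{2\lambda}/k$ if it is a leader and $0$ otherwise. The conflicts are as follows.

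- Each edge, oriented arbitrarily as $(u,w)$, gives a conflict between $u$ and $w'$, with stake $1$ and standard deviation $1$.
- Each vertex $u$ and label $\lambda$ give a conflict between $u$ and $u'$, with stake $k^{-5}$ and standard deviation $Q^{2\lambda}$.

**Proposition 4.** *For all sufficiently large $k$,*

$$
n+\tau-\sqrt k-1\le\Psi^*/c\le n+\tau+3 .
$$

*Proof of Theorem 2.* For every small $\delta>0$, it is NP-hard to distinguish $\tau\le(1/\sqrt2+\delta)n$ from $\tau\ge(1-\delta)n$. This is a consequence of the 2-to-2 Games Theorem, whose proof was completed by Khot et al. (2023). By Proposition 4, the resulting ratio of penalties approaches $2/(1+1/\sqrt2)=4-2\sqrt2$. Under the Unique Games Conjecture, $1/\sqrt2$ can be replaced by $1/2$ (Khot and Regev 2008), which gives $4/3$. Q.E.D.

## 6. Implications for Selection Procedures

A procedure might be good even though its penalty is hard to compute. It might also rely on tables or parameters that took a very long time to obtain. The next result addresses both possibilities.

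Call a procedure *$s$-compact* if a Boolean circuit of size $s$ makes its first $k^2$ decisions from random bits and past observations rounded to $s$ binary digits. The circuit may depend on the instance in any way. Polynomial-size lookup tables, rollout rules, and neural networks, evaluated at polynomial precision, all give polynomially compact procedures.

**Corollary 1.** *Let $s$ be any fixed polynomial in the length of the instance.*

*(a) If every top-$m$ instance with unit variances has an $s$-compact procedure with $\Psi^\pi\le(1+\varepsilon_0)\Psi^*$, then PSPACE = MA. If the circuit can also be constructed in polynomial time, then PSPACE = BPP.*

*(b) Fix $\rho<4-2\sqrt2$. If the circuit of a procedure with $\Psi^\pi\le\rho\Psi^*$ can be constructed in polynomial time for every top-$m$ instance with unknown variances, then NP $\subseteq$ BPP.*

Here BPP is randomized polynomial time, and MA is the analogue of NP with a randomized verifier. The equality PSPACE = MA would collapse the polynomial hierarchy. The first claim of part (a) is where PSPACE-hardness is needed, since NP-hardness alone is compatible with good procedures that are short but difficult to find.

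## 7. Conclusion

For top-$m$ selection with normal samples and independent finitely supported priors, efficient procedures cannot guarantee a penalty arbitrarily close to the optimum, under standard complexity assumptions. With known variances, unlimited offline design does not remove the obstacle. With unknown variances, the unavoidable worst-case excess is at least 17%. Long experiments are not the cause, because $\Psi^*/c=O(k)$ in both constructions.

These are worst-case results, and the constant $\varepsilon_0$ is very small. The constructions let $m$ grow, use nonconjugate priors, and take $\ln(1/c)$ to be polynomial in $k$. In particular, we have not settled whether the penalty has an approximation scheme when $m=1$, the case studied by Chick and Frazier (2012). The theorems show that, under the same assumptions, any such scheme must use structure that the general top-$m$ problem lacks.

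## Appendix. Mathematical Proofs

We regard all sample streams as generated in advance, and we use two elementary facts.

**(F1)** If an event is determined by a run of a procedure and requires that alternative $i$ is not sampled, its probability does not depend on the parameters of $i$.

**(F2)** Let $P$ and $P'$ differ only in the mean of one alternative, by at most $\delta$ standard deviations. If an event $E$ depends on that alternative only through its first $t$ samples, then

$$
|P(E)-P'(E)|\le\delta\sqrt t/2,\qquad P(E)^2\le e^{t\delta^2}P'(E).
$$

The first bound is Pinsker's inequality. The second is the Cauchy–Schwarz inequality applied to the likelihood ratio.

### Proof of Proposition 1

The probability that some alternative is exceptional is at most $\zeta=M(1+B)\theta\le2B^{-10}$.

(a) All alternatives are nominal with probability at least $1-\zeta$. In that case, any selection other than $\mathcal L$ loses at least $\Delta\ge cB$. With probability at least $(1-\zeta)s_\ell\theta^{M+1}$, the two atoms of conflict $\ell$ occur and all other alternatives are nominal. In that case, selecting $\mathcal L$ loses $\Delta$. These events are disjoint. Adding their contributions gives (2).

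(b) Run the test, and select $\mathcal L$ if it accepts. After an alarm, use two further stages.

In the first stage, take $\Lambda/k$ fresh samples from each leader. Select $\mathcal L$ if, for every leader, the fraction of these samples above $1$ is at least $1/2+1/(6k)$. A nominal leader's sample exceeds $1$ with probability at least $1/2+1/(3k)$, and an exceptional leader's does so with probability at most $1/2$. By Hoeffding's inequality, each leader is misclassified with probability at most $\theta^{M+2}$. The set $\mathcal L$ is optimal whenever all leaders are nominal.

If the first stage does not select $\mathcal L$, take $B^7$ fresh samples from every alternative and select the $m$ largest averages. Each average errs by $\Delta/2$ or more with probability at most $2e^{-B^3/8}\le\theta^{M+2}$. If none does, the selection is optimal, because all means are multiples of $\Delta$.

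Since $\Lambda\le B^6$, the expected number of samples exceeds $\mathrm E_0[T]+\Lambda P_0(\mathrm{alarm})$ by at most

$$
\zeta B+\zeta\Lambda+kB^7(\zeta+k\theta^{M+2})\le3B^{-2}.
$$

The loss never exceeds $2B^2$. Losses after an alarm therefore contribute at most $2B^2\cdot2k\theta^{M+2}\le4B^{-8}c$.

When the test accepts, the loss is at most the sum of $(U_j-U_i)^+$ over leaders $i$ and outsiders $j$. A term is positive only if $i$ has an exceptional atom $\ell$ and $j$ has an exceptional atom $\ell'\ge\ell$. The cases $\ell'>\ell$ contribute at most $M^2B\theta^{M+2}\le B^{-8}c$ in total. Each case $\ell'=\ell$ contributes at most $cs_\ell(P_\ell(\mathrm{accept})+\zeta)$, and $\zeta\sum_\ell s_\ell\le2B^{-8}$. Adding these bounds gives (3).

Finally, part (a) used only that a wrong selection loses at least $\Delta$, and $\Delta\mathbf 1\{OC>0\}\le OC$. Both bounds thus hold for this smaller loss. Q.E.D.

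### Lemmas for the Proof of Proposition 2

The first lemma gives an interactive proof that remains sound even if the prover controls most of the challenges. It combines the arithmetization of Shamir (1992) and Shen (1992) with repeated challenges in the manner of Condon et al. (1997). A *transcript* consists of a message and a challenge $r_t$ for each round $t=1,\dots,R$.

**Lemma 1.** *Consider a quantified Boolean formula with $\nu$ variables and a 3-CNF matrix, and put $h=\nu(\nu+1)$. For every $R$, one can construct, in time polynomial in $R$ and the formula length, a field $\mathbb F$ of characteristic two and polynomial cardinality, a message length, and a circuit that accepts or rejects transcripts with challenges in $\mathbb F$. Each message has a set of at most $|\mathbb F|/12$ "bad" challenges, and the following hold.*

*(a) Some transcript is accepted.*

*(b) If the formula is true, each message can be chosen from the earlier challenges so that the transcript is always accepted.*

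*(c) If the formula is false, an accepted transcript has at most $h$ rounds whose challenge is not bad for that round's message.*

*Proof of Lemma 1.* Let $f_0$ be the usual polynomial that agrees with the matrix on Boolean inputs. For $j=\nu,\dots,1$, first linearize every variable in turn, where linearizing $x_a$ replaces $f$ by $x_af|_{x_a=1}+(1-x_a)f|_{x_a=0}$. Then eliminate $x_j$ by forming $f|_{x_j=0}f|_{x_j=1}$ if it is universal, or $1-(1-f|_{x_j=0})(1-f|_{x_j=1})$ if it is existential.

This gives polynomials $f_0,\dots,f_h$ on $\mathbb F^\nu$. The last is the constant $1$ or $0$ according to whether the formula is true or false. Their total degrees are at most $D$, defined as $2\nu$ plus three times the number of clauses. They satisfy

$$
f_i(x)=\Gamma_i\big(x,f_{i-1}(x^{i,0}),f_{i-1}(x^{i,1})\big), \tag{5}
$$

where $\Gamma_i$ is one of the three operations above and $x^{i,b}$ is $x$ with the affected coordinate set to $b$.

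Let $|\mathbb F|$ be the least power of two that is at least $36RD(h+1)$. Fix distinct field elements $\omega_{t,b}$ for $t\le R$ and $b\in\{0,1\}$. Message $t$ lists, for $i=0,\dots,h$, the coefficients of a curve $C_{t,i}:\mathbb F\to\mathbb F^\nu$ of degree at most $2R$ and of a univariate polynomial $g_{t,i}$ of degree at most $2RD$.

A challenge is bad for this message if it is zero or is a root of some nonzero polynomial $g_{t,i}-f_i\circ C_{t,i}$. There are at most $2RD(h+1)+1\le|\mathbb F|/12$ bad challenges.

The circuit accepts every transcript whose challenges are all zero. This gives (a), and such transcripts satisfy (c). It accepts any other transcript exactly when the following conditions hold.

1. For all $t$, $g_{t,h}=1$ and $g_{t,0}=f_0\circ C_{t,0}$.
2. For all $t<t'$ and $i\ge1$, with $x=C_{t,i}(r_t)$, we have $C_{t',i-1}(\omega_{t,b})=x^{i,b}$ for both $b$, and
$$
g_{t,i}(r_t)=\Gamma_i\big(x,\,g_{t',i-1}(\omega_{t,0}),\,g_{t',i-1}(\omega_{t,1})\big).
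$$

These conditions can be checked in polynomial time. For (b), interpolate each curve through its required points and send $g_{t,i}=f_i\circ C_{t,i}$.

For (c), suppose that the conditions hold and the formula is false. Define the *level* of round $t$ as the least $i$ with $g_{t,i}\ne f_i\circ C_{t,i}$. By condition 1, it exists and lies in $\{1,\dots,h\}$. If round $t$ has level $i$ and $r_t$ is not bad, then $g_{t,i}(r_t)\ne f_i(C_{t,i}(r_t))$. Condition 2 and (5) then force $g_{t',i-1}\ne f_{i-1}\circ C_{t',i-1}$ for every $t'>t$. The rounds whose challenges are not bad therefore have strictly decreasing levels. Q.E.D.

The second lemma is a bounded-occurrence form of the assignment testers, or proofs of proximity, of Dinur and Reingold (2006) and Ben-Sasson et al. (2006). We use the following result of Dinur (2007, §9), with its constant-size constraints rewritten as clauses.

There are a constant $\alpha>0$ and a polynomial-time map from circuits to 3-CNFs on the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at relative Hamming distance $\delta$ from the set of accepted inputs, every extension violates at least a fraction $\alpha\delta$ of the clauses.

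**Lemma 2.** *There is an absolute integer constant $d\ge1$ with the following property. From a satisfiable circuit with $L$ inputs, one can construct in polynomial time an integer $a\ge1$ and a 3-CNF whose variables include $a$ copies of each input. The 3-CNF has at most $daL$ variables and clauses in total, and each variable occurs in at most $d$ clauses. Moreover:*

*(a) The $a$-fold repetition of any accepted input extends to a satisfying assignment.*

*(b) If an assignment violates $V$ clauses, its values on the copies differ in at most $dV$ places from the repetition of some accepted input.*

*Proof of Lemma 2.* Let $a$ be the number of clauses in the cited 3-CNF, and repeat each clause $L$ times. Add $a$ copies of each input, tying each copy to its original by two clauses.

If $V'$ clauses are violated, the originals are within $V'/(\alpha a)$ places of an accepted input, and at most $V'$ copies disagree with their originals. The copies are thus within $(1+1/\alpha)V'$ places of the repetition of that input.

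Now apply the expander replacement of Papadimitriou and Yannakakis (1991) to every variable other than the copies. Each occurrence becomes a new variable, and equality clauses join the occurrences of a variable along a bounded-degree graph with edge expansion at least one. This increases the size by a constant factor and bounds all occurrence counts. Resetting each group to its majority value repairs at least as many equality clauses as it breaks other clauses. An assignment violating $V$ new clauses therefore yields one violating $V'\le V$ old clauses, with the same values on the copies. Q.E.D.

### Proof of Proposition 2

*Encoding.* Put $\kappa=1/(2880d^2)$, and apply Lemma 1 with $R=96h/\kappa$.

Encode messages with an explicit binary linear code of polynomial length and relative distance at least $1/3$. A Reed–Solomon code concatenated with a Hadamard code suffices. Encode a challenge $r$ by the values at $r$ of all nonzero $\mathbb F_2$-linear functionals on $\mathbb F$. This second code has relative distance at least $1/2$. It is also *balanced*: each coordinate equals one for exactly half of the challenges. Repeat the two codes to a common length divisible by $12|\mathbb F|$.

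Apply Lemma 2 to a circuit that accepts exactly the encodings of accepted transcripts. The further repetition preserves relative distance and balance. The resulting 3-CNF has $N$ *message variables* and $N$ *challenge variables* for each round, where $12|\mathbb F|$ divides $N$. It has at most $2dRN$ variables and clauses in total.

Write $H(r)\in\{0,1\}^N$ for the encoding of challenge $r$. Assign a field element $r(p)$ to each position $p\in\{1,\dots,N\}$, using every element equally often.

*The game.* It has three parts.

1. Each variable $x$ gives probes $x^0,x^1$ and a constraint $\{x^0,x^1\}$. Each clause gives the constraint consisting of the probes $x^b$ for which $x=b$ satisfies the clause.
2. The $i$th challenge variable $z$ of round $t$ gives, for each $b\in\{0,1\}$, a plain probe $y_{t,i}^b$, a checker $w_{t,i}^b$, and a constraint $\{z^b,y_{t,i}^b\}$. The set of checkers attached to $y_{t,i}^b$ is $\{w_{t,i}^b\}$.
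3. The two probes of the message variable at position $p$ of round $t$ are random, with $q=\kappa/N$. Both have the set
$$
A_{t,p}=\{w_{t,i}^{H(r(p))_i}:1\le i\le N\}.
$$

All remaining probes are plain and have empty sets.

The pairs $\{x^0,x^1\}$ and $\{y_{t,i}^b,w_{t,i}^b\}$ partition $J\cup W$. Let $K_0$ be the number of pairs, and put

$$
K=K_0+\tfrac12\kappa RN+\tfrac12\kappa^2RN .
$$

Then $K\le2K_0\le n\le6(d+1)RN$.

*True formulas.* In each round, take the probes that spell out the encoding of the message from Lemma 1(b). If any is hot, set $r_t=r(p)$ for the first hot position $p$. Otherwise choose $r_t$ arbitrarily.

After the last round, take the remaining probes of a satisfying assignment that extends the encoded transcript. For each challenge variable with value $b$, also take $w_{t,i}^b$ and $y_{t,i}^{1-b}$. Then $|S|=K_0$, all constraints are met, and no plain probe is fined.

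Each message position has one probe outside $S$. By balance, these probes are fined $qN^2/2=\kappa N/2$ per round. The first hot probe taken in a round is not fined. Each further one is fined at most $N$, and their expected number is at most $\binom N2q^2\le\kappa^2/2$. Hence $\mathrm E[Z]\le K$.

*False formulas.* Consider any strategy. When it stops, keep taking a probe from an unmet constraint until none remains. Then take $w_{t,i}^b$ whenever neither it nor $y_{t,i}^b$ has been taken. Each such step costs one, removes a charge of at least one, and does not increase any other term of (4) in conditional expectation. We may therefore assume that $S$ meets all constraints and all $K_0$ pairs.

Let $X=|S|-K_0$, the number of pairs contained in $S$. Let $F$ be the total fine of the hot probes in $S$. Give each variable the value of its first probe taken.

A violated clause contains a variable with both probes in $S$, so at most $dX$ clauses are violated. By Lemma 2, the message and challenge variables are within $d^2X$ places of the encoding of an accepted transcript. Fix such a transcript for each outcome of the game.

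Call a challenge variable *regular* if none of its three pairs is contained in $S$. If a regular variable $z$ has value $b$, then $z^{1-b}\notin S$. This forces $y_{t,i}^{1-b}\in S$, and so

$$
w_{t,i}^{1-b}\notin S. \tag{6}
$$

Let $X_1$ count irregular challenge variables, and let $X_2$ count message positions with both probes in $S$. Then $X_1+X_2\le X$. By (6) and balance,

$$
\sum_{t,p}|A_{t,p}\setminus S|\ge\tfrac12N(RN-X_1).
$$

Removing the $X_2$ positions lowers this sum by at most $NX_2$. The random probes outside $S$ are therefore fined at least $\kappa RN/2-\kappa X$. Since $\kappa\le1/2$,

$$
Z\ge K_0+\tfrac12\kappa RN+\tfrac12(X+F). \tag{7}
$$

It remains to bound $\mathrm E[X+F]$ from below. Within a round, order the message positions by the time at which their first probe is taken. Each of these $N$ first probes is hot with probability $q$, independently of everything observed before it is taken.

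After $5N/6$ positions, at most one message has an encoding that disagrees with fewer than $N/12$ of the values chosen so far. Two such encodings would differ in fewer than $N/3$ places. If this message exists, call it *committed*.

Call one of the last $N/6$ positions $p$ *eligible* unless there is a committed message and $r(p)$ is bad for it. At least $N/12$ positions are eligible, and eligibility is known before the probe is taken. Call the round *decisive* if exactly one of its $N$ first probes is hot and that probe is at an eligible position. This has probability

$$
\sum_{j=1}^N\Pr\{\text{first }j-1\text{ not hot, }j\text{th eligible}\}\,q(1-q)^{N-j}
\ \ge\ q(1-q)^N\cdot\frac N{12}(1-q)^N\ \ge\ \frac{\kappa}{48}.
$$

For the first inequality, restrict each event in the sum to the event that none of the $N$ probes is hot, and count eligible positions. The second uses $(1-q)^N\ge1-\kappa\ge1/2$. Thus the number $R'$ of decisive rounds satisfies

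$$
\mathrm E[R']-h\ge\kappa R/96. \tag{8}
$$

Consider a decisive round $t$ with hot position $p$. At most $12d^2X/N$ rounds differ in $N/12$ or more places from the fixed transcript. If $t$ is not one of them, the transcript's message is the committed one, so $r(p)$ is not bad for it. There are then two cases.

- The transcript's challenge equals $r(p)$. By Lemma 1(c), this happens in at most $h$ rounds.
- The transcript's challenge differs from $r(p)$. The assigned challenge variables then differ from $H(r(p))$ in at least $N/2-N/12\ge N/3$ places. By (6), each regular one adds one to the fine of the hot probe. This happens in at most $3(X+F)/N$ rounds.

Together these give $R'-h\le15d^2(X+F)/N$. By (7) and (8),

$$
\mathrm E[Z]\ge K_0+\tfrac12\kappa RN+\frac{\kappa RN}{2880d^2}=K+\tfrac12\kappa^2RN .
$$

The claim follows with $\gamma=\kappa^2/(12(d+1))$. Q.E.D.

### Proof of Proposition 3

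(a) The strategy simulates $\pi$ for at most $k^2$ samples. It takes a probe or checker when $\pi$ first samples it. If a probe is not hot, the strategy draws its state, far or cold, with the correct conditional probabilities. It generates all normal observations itself. The simulated run has law $P_0$.

Call a constraint *certified* if all its probes are in $S$ and are far. Define

$$
Y=|S|+v\,\#\{\text{uncertified constraints}\}+\sum_j\varphi_j|A_j\setminus S|.
$$

Then $Y\le k+k^2/4\le k^2$.

A constraint $e$ is uncertified if one of its probes is not far, which has probability $1-\beta^{|e|}$. It is also uncertified if all its probes are far and $e\cap S=\emptyset$. By (F1), this second event has probability $\beta^{|e|}P_0(e\cap S=\emptyset)$. The events are disjoint and $v\beta^{|e|}\ge1$, so

$$
\mathrm E_0[Y]\ge\mathrm E[Z]+v\mu. \tag{9}
$$

We now bound the second factor in (2). Let $\mathcal D=\mathcal A\cap\{T\le k^2\}$. Since $B\ge k^2$,

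$$
\mathrm E_0[T]+BP_0(\mathcal A^c)\ge\mathrm E_0[T;\mathcal D]+k^2P_0(\mathcal D^c). \tag{10}
$$

Consider a soft conflict $\ell$ between checker $w$ and probe $j$. If $j$ is plain, (F1) gives $P_\ell(\mathcal A)\ge P_0(\mathcal D,w\notin S,j\notin S)$. If $j$ is random, its exceptional mean is within $k^{-4}$ of its hot mean. Then (F1) and (F2) give

$$
P_\ell(\mathcal A)\ge P_0(\mathcal D,w\notin S\mid j\text{ hot})-k^{-3}.
$$

A random probe outside $S$ is hot with conditional probability $q$. In both cases, therefore,

$$
s_\ell P_\ell(\mathcal A)\ge\mathrm E_0[\varphi_j;\mathcal D,w\notin S]-k^{-3}. \tag{11}
$$

Next consider a hard conflict $\ell$ between guard $i$ and probe $j$. Let $E$ be the event that $\mathcal D$ occurs and $i$ is unsampled. Let $x_\ell$ be the $P_0$-probability that $E$ occurs and $j$ is unsampled or not far.

By (F1), the probability that $E$ occurs with $j$ unsampled is the same whether $j$ is far or cold. So $x_\ell$ is at most the larger of the probabilities of $E$ when $U_j=0$ and when $U_j=-k$, with all other alternatives nominal. By (F1) and (F2), $x_\ell^2\le e^{k^2(k+1)^2}P_\ell(\mathcal A)$. For large $k$, this gives

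$$
s_\ell P_\ell(\mathcal A)\ge k^8x_\ell^2\ge k^2x_\ell-k^{-3}. \tag{12}
$$

Add (10) to the sum of (11) and (12) over all conflicts. The error terms total at most $Mk^{-3}\le1$. Outcomes outside $\mathcal D$ are charged $k^2\ge Y$ by (10). Outcomes in $\mathcal D$ with an unsampled guard of an uncertified constraint are charged at least $k^2$ by (12). On every other outcome, $T$ plus the fines is at least $Y$. The second factor in (2) is thus at least $\mathrm E_0[Y]-1$, and (9) proves (a).

(b) We construct a test that samples each alternative at most once. A probe's observation *reads* hot if it exceeds $-k/2$, far if it is at most $-k^3/2$, and cold otherwise. The test raises an alarm if a plain probe reads hot or a leader's observation is below $k^3/2$. It accepts if it completes the following steps without an alarm.

1. Follow the game strategy, using the readings in place of the true states. Let $S$ be the resulting set.
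2. For each constraint whose lowest-numbered probe in $S$ reads far, sample its remaining probes.
3. Sample all guards of each constraint, except those constraints whose probes have all been sampled and read far.

Under $P_0$, all readings are correct and there is no alarm, except with probability $e^{-\Omega(k^2)}$. Given the set of hot probes, each other probe is far with probability at most $2\beta$. With correct readings, step 2 therefore takes at most $4\beta|\mathcal E|$ samples in expectation. Step 3 then samples the guards of exactly those constraints that are not entirely far. Since $\Lambda$ is polynomial in $k$,

$$
\mathrm E_0[T]+\Lambda P_0(\mathrm{alarm})\le\mathrm E|S|+4\beta n+v\mu+o(1),
$$

where $\mathrm E$, and $\Pr$ below, refer to the game.

For a hard conflict, acceptance requires the guard's observation to be at least $k^3/2$ or the probe's to be at most $-k^3/2$. Under $P_\ell$, this has probability at most $e^{-k^6/9}$ for large $k$. The hard conflicts together contribute $o(1)$ to (3).

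Now take a soft conflict between $w$ and $j$. Under $P_\ell$, except with probability $e^{-\Omega(k^2)}$, sampling $w$ raises an alarm, $j$ reads hot if sampled, and all other readings are correct. Up to that error, $P_\ell(\mathrm{accept})$ is at most $\Pr(w\notin S\mid j\text{ hot})$ if $j$ is random, and at most $\Pr(w\notin S,j\notin S)$ if $j$ is plain. Multiplying by the stake gives $\mathrm E[\varphi_j;w\notin S]$ in either case. The soft conflicts thus contribute at most the expected fines plus $o(1)$. Substituting in (3) proves (b). Q.E.D.

### Proof of Proposition 4

*Upper bound.* An observation $X$ reads label $\lambda$ if $Q^{2\lambda-1}<|X|\le Q^{2\lambda+1}$. An alternative with standard deviation $Q^{2\lambda}$ reads $\lambda$ except with probability $O(1/Q)$. An exceptional alternative with standard deviation one reads no label, with the same error bound.

Let $C$ be a minimum vertex cover. For each $u\in C$, the test samples $u$ and $u'$ once, and it raises an alarm if either reads no label. If both read the same label $\lambda$, it takes $k^4$ fresh samples from $u$. It raises an alarm if their average is below $Q^{2\lambda}/(2k)$. This threshold is at least $k/3$ standard errors from both the nominal and the exceptional mean for that label. If there is no alarm, the test accepts.

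Under $P_0$, two labels agree with probability $k^{-5}$. Hence $\mathrm E_0[T]\le2\tau+1$ for large $k$. Both $\Lambda$ and $M$ are polynomially bounded in $k$, so $\Lambda P_0(\mathrm{alarm})=o(1)$.

Every edge conflict involves an alternative that the test samples. Every conflict of a vertex in $C$ produces matching labels and is then checked. These conflicts together contribute $o(1)$ to (3). The remaining stakes sum to $n-\tau$. Thus $\Psi^*/c\le n+\tau+3$.

*Lower bound.* Given $\pi$, let $S$ be the set of alternatives that appear among its first $k$ samples. Define

$$
Y=|S|+\#\{u:\{u,u'\}\not\subseteq S\}+\#\{\text{edges }(u,w):u\notin S,\ w'\notin S\}.
$$

Call $u$ *touched* if $u$ or $u'$ is in $S$. A vertex contributes two to the first two terms if it is touched, and one otherwise. The last term counts at least the edges with no touched endpoint. Adding one endpoint of each such edge to the touched vertices gives a vertex cover. Since $n+\tau\le k$, every outcome satisfies

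$$
\min(Y,k)\ge n+\tau. \tag{13}
$$

Let $\mathcal D=\mathcal A\cap\{T\le k\}$. For the conflict of an edge $(u,w)$, (F1) gives $P_\ell(\mathcal A)\ge P_0(\mathcal D,u\notin S,w'\notin S)$.

For a vertex $u$, split $\mathcal D\cap\{\{u,u'\}\not\subseteq S\}$ into the part with $u'\notin S$ and the part with $u'\in S$ and $u\notin S$. On each part, (F1) lets us ignore one of the two alternatives. Averaging $P_\ell$ over the $k^5$ conflicts of $u$ gives the other alternative a uniform label, as under $P_0$. For each label, its mean is shifted by at most $2/k$ standard deviations. By (F2), each part changes in probability by at most $k^{-1/2}$. Therefore

$$
\sum_{\ell\text{ of vertex }u}s_\ell P_\ell(\mathcal A)\ge P_0\big(\mathcal D,\{u,u'\}\not\subseteq S\big)-2k^{-1/2}.
$$

Also, $\mathrm E_0[T]+BP_0(\mathcal A^c)\ge\mathrm E_0[|S|;\mathcal D]+kP_0(\mathcal D^c)$. Substituting these bounds in (2) gives

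$$
\Psi^\pi/c\ge(1-1/B)\big(\mathrm E_0[\min(Y,k)]-\sqrt k\big). \tag{14}
$$

The claim follows from (13) and $B\ge k$. Q.E.D.

### Proof of Corollary 1

(a) Given a quantified Boolean formula, construct the instance used for Theorem 1. Any proposed circuit defines a game strategy through the simulation in Proposition 3(a). Rounded normal observations can be generated in polynomial time with exponentially small total variation error. Since $0\le Z\le k^2$, polynomially many runs estimate $\mathrm E[Z]$ to within $\gamma n/10$ with high probability.

Suppose that the formula is true and the circuit comes from a procedure with $\Psi^\pi\le(1+\varepsilon_0)\Psi^*$. Then $\Psi^\pi/c\le\Theta+2\gamma n/3$, and Proposition 3(a) gives $\mathrm E[Z]\le K+3\gamma n/4$ for large $n$. If the formula is false, Proposition 2 gives $\mathrm E[Z]\ge K+\gamma n$ for every circuit.

A randomized verifier can distinguish these cases, with the circuit as the certificate. Hence PSPACE $\subseteq$ MA. If the circuit can be constructed in polynomial time, no certificate is needed and PSPACE $\subseteq$ BPP. The reverse inclusions are standard.

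(b) Construct the instance of §5 and the circuit, and estimate $\mathrm E_0[\min(Y,k)]$ by simulation. By (13), (14), and Proposition 4, this expectation lies between $n+\tau$ and $\rho(n+\tau)+o(n)$. For small enough $\delta$, the estimate decides the NP-hard promise problem in the proof of Theorem 2. Q.E.D.
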